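# On Proper Learning of Bounded-Weight Sigmoidal Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to learn $f:[0,1]^d\to[0,1]$ from noise-free random examples when the estimate must be a network with one hidden layer of $l\le1/\epsilon$ logistic units. The distribution is unknown, and the mean absolute error must be within $\epsilon$ of that of the best such network. The dimension $d\ge2$, the slope of the units and the bound on the weights are constants. For Lipschitz $f$, the local nearest neighbor rule of Rao and Protopopescu reaches this accuracy in time polynomial in $1/\epsilon$, but it does not return a network.

Under the randomized Exponential Time Hypothesis, we show that returning a network takes worst-case time $\exp(\Omega(\log^d(1/\epsilon)))$. This holds even if the learner may double the weight bound and multiply the best error by a small power of $1/\epsilon$. If any fixed factor $1+\kappa\in(1,2]$ is allowed in both the weight bound and the best error, then time $\exp(O(\log^d(1/\epsilon)\log\log(1/\epsilon)))$ suffices, so the exponent $d$ is exact. Without these allowances, the exponent lies between $d$ and $d+1$. With the allowance in the weight bound alone, polynomial time suffices once $l\ge C\log^d(1/\epsilon)$, and the order of this threshold is optimal under the same hypothesis.

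## 1 Introduction

Since the work of Blum and Rivest [3], the difficulty of fitting a network to data, known as the loading problem, has been a reason to look for other estimators. Rao and Protopopescu [17] pursued this idea for logistic networks with bounded weights. They proposed to replace the network by local rules on dyadic cubes, which can be evaluated in time linear in the sample size.

These rules are efficient when the dimension $d$ is fixed. With cubes of side of order $\epsilon$, the local nearest neighbor rule predicts a Lipschitz function to within $\epsilon/2$ on every cube containing an example. After $n$ examples, the other cubes have expected mass $O(\epsilon^{-d}/n)$. Thus polynomial time in $1/\epsilon$ suffices. The hardness results for sigmoidal units of Jones [13], Vu [20] and Šíma [19], however, let the dimension grow. They leave open whether the method of [17] can be improved, in the regime where it is efficient, so that it returns a network of the prescribed size. A learner that does so is called *proper*.

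We show that this improvement is impossible under the randomized Exponential Time Hypothesis (rETH), for every $d\ge2$. Write $\epsilon=2^{-m}$. For widths $l$ between $m$ and a small multiple of $m^d$, proper learning needs time $2^{\Omega(l)}$. If a factor $1+\kappa$ is allowed in the weight bound and in the best error, the resulting bound $2^{\Omega(m^d)}$ is optimal up to a factor $\log m$ in the exponent. Moreover, the problem then becomes polynomial when the width exceeds a large multiple of $m^d$.

The closest earlier result is that of Froese and Hertrich [7], who proved that exact training of ReLU and threshold networks is NP-hard for $d=2$; see also Bertschinger et al. [2]. They remark that sigmoids probably need different techniques, and they leave additive approximation open. Goel et al. [9] give tight time bounds for additive approximation with ReLU units, but in growing dimension. We know of no published lower bound for logistic units in fixed dimension.

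The reduction in [7] uses spatially separated gadgets. These are unavailable here, since a bounded-weight logistic network is analytic and cannot vanish on only part of the cube. We instead observe the network at two precisions. Coarse values in the cube locate every hidden unit. Much finer values on a few subspaces force each unit to make a binary choice, and reveal only weighted line sums of these choices. Recovering the choices is a problem of discrete tomography.

Several ingredients are borrowed. The hardness of unweighted tomography is due to Irving and Jerrum [12] and Gardner et al. [8]; we need a weighted version whose hardness is exponential in the volume of the grid. The identification of sigmoidal units through their complex poles follows Fefferman [6], and we make it quantitative with a matrix pencil, as in Hua and Sarkar [10]. Our algorithms adapt moment covers (Daskalakis and Papadimitriou [5]), proper learning through polynomial inequalities (Li and Schmidt [15]), and convex relaxation (Lee et al. [14]).

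Section 2 fixes the model and lists the results we quote. Section 3 proves the lower bound, and Section 4 gives the algorithms.

## 2 Preliminaries

Fix $d\ge2$ and rational $\gamma,W>0$, on which all constants may depend. Let $\sigma(u)=1/(1+e^{-u})$, and let $\mathcal N_l(V)$ consist of the functions
$$g(x)=\sum_{j=1}^l a_j\,\sigma\big(\gamma(b_j\cdot x+t_j)\big)$$
with all $l(d+2)$ parameters in $[-V,V]$. The class studied in [17] is $\mathcal N_l(W)$. For a measurable $f:[0,1]^d\to[0,1]$ and a distribution $P_X$, put
$$I(g)=\int|g-f|\,dP_X,\qquad I^*=\min_{g\in\mathcal N_l(W)}I(g).$$

A learner is given $l$ and $\epsilon=2^{-m}$, with $m\ge2$ an integer. It draws independent examples $(X,f(X))$ and may request any coordinate or label to within $2^{-r}$ at cost $r$. It must output rational weights meeting the stated guarantee with probability at least $2/3$. Time is counted in bit operations.

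The hypothesis rETH states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. A *one-in-three formula* is a list of $M$ clauses, each a triple of distinct variables. It is satisfiable if some assignment makes exactly one variable of each clause true. By sparsification [11] and the standard linear-size reduction [18], rETH excludes time $O(2^{c'M})$ for this problem, for some $c'>0$.

For a polynomial $Q$, let $\|Q\|$ be the sum of the moduli of its coefficients. This norm is submultiplicative. We bound the denominators of Lagrange polynomials using
$$r!\,(N-r)!\ge N!/2^N\ge(N/6)^N.\tag{2.1}$$

We quote four results. The first is Theorem 1.2 of [16] with $x(A)=2\Pr(A)$.

**Lemma 2.1** [16] *Consider finitely many events of positive probability, each determined by some of a finite set of independent variables. Suppose that, for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then repeated resampling of an event that occurs finds an assignment avoiding all the events. The expected number of resamplings is at most the number of events.*

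**Lemma 2.2** [21] *Let $F$ be holomorphic near a finite union of disjoint closed discs. There are $C>0$, $\theta\in(0,1)$ and polynomials $p_k$ of degree at most $k$ with $|F-p_k|\le C\theta^k$ on these discs.*

**Lemma 2.3** [4] *Fix $\lambda>1$. Given a matrix $U$ with $D\ge2$ columns, a randomized polynomial-time algorithm finds a matrix $U'$ of $O(D\log D)$ rescaled rows of $U$ such that, with probability at least $0.9$, we have $\lambda^{-1}\|Uv\|_1\le\|U'v\|_1\le\lambda\|Uv\|_1$ for all $v$.*

**Lemma 2.4** [1] *Given $s$ integer polynomials of degree at most $q\ge2$ in $k$ variables, the sign vectors they realize on $\mathbb R^k$ can be listed in time $(sq)^{O(k)}$ times a polynomial in the bit length of the coefficients.*

## 3 Proper Learning: Lower Bound

**Theorem 3.1** *Assume rETH. There are $c,C>0$ with the following property. Let $m(l)$ be an integer computable in time polynomial in $l$, with $Cl^{1/d}\le m(l)\le l$ for all large $l$, and let $\epsilon=2^{-m(l)}$. No learner can, for all large $l$, run in time $2^{cl}$ and return $g\in\mathcal N_l(2W)$ with*
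$$I(g)\le\epsilon^{-c}I^*+\epsilon .$$
*This remains true under both of the following concessions.*

*(i) Success is required only when $P_X$ has finite support, $I^*\le\epsilon^{1+c}$, and $f\in\mathcal N_{2l}(W)$ has zero biases and positive output weights of sum at most one.*

*(ii) The network $g$ may have arbitrary biases, and output weights of modulus up to $\epsilon^{-c}$.*

The targets in (i) have Lipschitz constant at most $d\gamma W/4$ in the maximum norm. The local nearest neighbor rule therefore learns them in time polynomial in $1/\epsilon$.

The proof uses an integer $K$, eventually proportional to $m$. We always assume that $K$ exceeds a sufficiently large constant.

### 3.1 Rounding with Prescribed Line Sums

An *array of side $K$* consists of a set $S\subseteq\{0,\dots,K-1\}^d$, together with integers $1\le v_j\le4^{d3^dK}$ and numbers $y_j\in\{1/3,2/3\}$ for $j\in S$. We require that
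$$T_\Lambda=\sum_{j\in\Lambda\cap S}v_jy_j$$
be an integer for every axis-parallel line $\Lambda$. A *rounding* is a vector $z\in\{0,1\}^S$ with $\sum_{j\in\Lambda\cap S}v_jz_j=T_\Lambda$ for all these lines.

**Lemma 3.2** *There is a constant $C_0$ with the following property. From a one-in-three formula with $M$ clauses one can compute, in polynomial time, an integer $l\in[M,C_0M]$. Given any $K\ge C_0l^{1/d}$, one can then construct, in expected time polynomial in $K$, an array of side $K$ with $|S|=l$ that has a rounding exactly when the formula is satisfiable.*

**Proof:** We first use formal symbols as coordinates. Each symbol belongs to one axis, and a *cell* has one symbol for each axis.

For each clause, create three new symbols per axis, labelled $0,1,2$. Their product is a *clause block* of $3^d$ cells. The cells labelled $(r,0,\dots,0)$, for $r=0,1,2$, are its *ports* and represent its three variables. Whenever ports $U,U'$ represent consecutive occurrences of a variable, create a cell $V$ with $d$ new symbols and the two *link blocks*
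$$\prod_{\nu=1}^d\{U_\nu,V_\nu\},\qquad\prod_{\nu=1}^d\{U'_\nu,V_\nu\}.$$
These two blocks meet only in $V$, and they meet other blocks only in $U$ and $U'$. Let $l$ be the total number of cells. Then $M\le l=O(M)$, each cell lies in at most three blocks, and each symbol occurs in $O(1)$ cells.

Call a function on the cells *balanced* if it sums to one along every axis-parallel line of every block. On a link block, a balanced $z$ alternates between $z_U$ and $1-z_U$ according to the parity of the number of symbols taken from $V$. Hence $z_U=z_{U'}$, and a balanced binary function gives a satisfying assignment.

Conversely, take a satisfying assignment. If variable $r$ of a clause is true, put $z=1$ on the cells of its block whose labels sum to $r$ modulo 3, and $z=0$ on the others. Extend to the link blocks by alternation. The result is balanced. For every formula there is also a balanced fractional function $y$, equal to $1/3$ on the clause blocks and extended by alternation.

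Now give each symbol an independent uniform value in $\{0,\dots,K-1\}$. Two distinct cells coincide with probability $K^{-d}$ if they share no symbol, and with probability at most $1/K$ otherwise. The coincidences involving a given symbol thus have total probability $O(lK^{-d}+1/K)$. Each coincidence involves at most $2d$ symbols. For $C_0$ large, Lemma 2.1 finds values for which all cells are distinct. Let $S$ be the resulting set. Each block is now a product set in the grid, so a grid line that meets it does so in exactly one line of the block.

A grid line meets at most $3K$ blocks, and a block meets at most $d3^{d-1}$ grid lines. We can therefore greedily assign colors $\chi(B)\in\{0,\dots,d3^dK-1\}$ so that distinct blocks meeting a common grid line have different colors. Put $v_j=\sum_{B\ni j}4^{\chi(B)}$. Then
$$\sum_{j\in\Lambda\cap S}v_jz_j=\sum_{B\text{ meeting }\Lambda}4^{\chi(B)}\sum_{j\in B\cap\Lambda}z_j,\qquad T_\Lambda=\sum_{B\text{ meeting }\Lambda}4^{\chi(B)}.$$
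For binary $z$, the inner sums lie in $\{0,1,2,3\}$. By uniqueness of base-4 expansions, $z$ is a rounding exactly when it is balanced. □

### 3.2 Moments of the Poles

Put $w=\gamma W$, and write networks in $d'\le d$ variables as
$$h(x)=\sum_ja_j\sigma(w\beta_j\cdot x+\pi s_j).$$
Call $h$ *admissible* if every $\beta_j\in[-2,2]^{d'}$; the real numbers $s_j$ are unrestricted. For a polynomial $Q$ with $Q(0)=0$, define the absolutely convergent sum
$$L_h(Q)=\sum_j\ \sum_{n\in2\mathbb Z+1}\frac{a_j}{n+is_j}\,Q\!\left(\frac{\beta_j}{n+is_j}\right).\tag{3.1}$$
The partial fraction expansion of $\sigma$ gives $\sigma^{(k)}(t)/k!=-\sum_{n\in2\mathbb Z+1}(i\pi n-t)^{-k-1}$ for $k\ge1$. Hence the Taylor coefficient of $x^\alpha$ in $h$, for $|\alpha|=k\ge1$, is
$$h_\alpha=-\frac{k!}{\alpha!}\,\frac{w^k}{(i\pi)^{k+1}}\,L_h(\zeta^\alpha).\tag{3.2}$$
In particular, $L_h$ depends linearly on the function $h$ and ignores additive constants.

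Let $\theta=24^{-d}/2$, $\rho=\min\{1,\theta/(2wd)\}$ and $G_N=\{0,\rho/N,\dots,\rho\}^{d'}$.

**Lemma 3.3** *For every integer $A\ge1$ there are integers $A',A''$ with the following property. Let $h$ be admissible, with $\sum|a_j|\le4^K$ and $|h|\le2^{-A''K}$ on $G_{A'K}$. Then*
$$|L_h(Q)|\le2^{-AK}\|Q\|\qquad\text{whenever }Q(0)=0\text{ and }\deg Q\le AK.$$

**Proof:** Put $N=A'K$ with $A'\ge A$. We have $|\sigma(u)|\le1$ for $|\operatorname{Im}u|\le\pi/2$. Thus, for $x\in[0,\rho]^{d'}$, the function $\lambda\mapsto h(\lambda x)$ is holomorphic and bounded by $4^K$ on $|\lambda|\le1/\theta$. By Cauchy's estimates, the Taylor polynomial of $h$ of total degree $N$ is within $4^K\theta^N$ of $h$ on $[0,\rho]^{d'}$.

By (2.1), the Lagrange polynomials for the nodes $0,1/N,\dots,1$ have norms at most $12^N$, with sum at most $24^N$. Tensor interpolation of the Taylor polynomial on $G_N$ gives
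$$|h_\alpha|\le\rho^{-|\alpha|}\big(24^{dN}2^{-A''K}+4^K2^{-N}\big),\qquad|\alpha|\le N.$$
By (3.2), $|L_h(\zeta^\alpha)|\le\pi(\pi/w)^{|\alpha|}|h_\alpha|$. It remains to choose $A'$ large, and then $A''$ large. □

### 3.3 Locating the Hidden Units

Fix an array of side $K$ with $|S|=l$. For $j\in S$ put
$$c_j=(0.9,\dots,0.9)+\frac{j}{10K},\qquad a_j=a_*v_j,\qquad a_*=2^{-C_1K}.$$
The integer constant $C_1$ is chosen so that $\sum a_j\le\min\{1,W\}$ for every array. Define
$$\phi(x)=\sum_{j\in S}a_j\sigma(wc_j\cdot x),\qquad\tau_0=\frac{a_*}{100K}.$$
A *candidate* is an admissible network in $d$ variables with $l$ units and output weights of modulus at most $2^K$. Since $l2^K+1\le4^K$, Lemma 3.3 applies to the difference between a candidate and any admissible network with $\sum|a_j|\le1$.

**Lemma 3.4** *There are integer constants $A_1,A_2$ such that every candidate $g$ with $|g-\phi|\le2^{-A_2K}$ on $G_{A_1K}$ can be written as*
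$$g(x)=\mathrm{const}+\sum_{j\in S}a'_j\sigma(w\beta_j\cdot x+\pi s_j),\qquad|a'_j-a_j|,\ |\beta_j-c_j|_\infty,\ |s_j|\le\tau_0.\tag{3.3}$$

**Proof:** Let $k=BK$, with the integer constant $B$ chosen at the end. In this proof, $\lesssim$ hides a factor $2^{O(K)}$ whose constant does not depend on $B$.

Let $Z=\{\pm c_j:j\in S\}$. Tensor Lagrange interpolation on the nodes $\pm(0.9+r/(10K))$, $0\le r<K$, gives polynomials $q_z$ that equal one at $z\in Z$ and vanish on the rest of $Z$. They have degree less than $2dK$, and $\|q_z\|\lesssim1$ by (2.1).

Choose $A_1,A_2$ by Lemma 3.3 so that $|L_{g-\phi}(\zeta_1^kQ)|\le(2/3)^k\|Q\|$ for $\deg Q\le4dK$. The terms of (3.1) with $|n|\ge3$ contribute at most
$$4^K\|Q\|\sum_{|n|\ge3}(2/|n|)^k\lesssim(2/3)^k\|Q\|.$$
Keeping only $n=\pm1$, we obtain
$$\Big|\sum_{r=1}^{2l}\omega_rQ(\xi_r)-\sum_{z\in Z}\omega^*_zQ(z)\Big|\lesssim(2/3)^k\|Q\|.\tag{3.4}$$
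Here a unit $(a',\beta,s)$ of $g$ supplies the two points $\xi=\beta/(\pm1+is)$, with weights $\omega=a'\xi_1^k/(\pm1+is)$. The weights $\omega_z^*$ come from $\phi$ in the same way, so $a_*0.9^k\le|\omega_z^*|\le1$.

Define the $2l\times2l$ matrix $V=(q_z(\xi_r))_{z,r}$, and for $1\le\nu\le d$ put
$$H=\operatorname{diag}(\omega_z^*)^{-1}V\operatorname{diag}(\omega_r)V^T,\qquad H_\nu=\operatorname{diag}(\omega_z^*)^{-1}V\operatorname{diag}(\omega_r\xi_{r,\nu})V^T.$$
Let $\tau=(20/27)^k$. Applying (3.4) to $q_zq_{z'}$ and $\zeta_\nu q_zq_{z'}$ gives
$$\|H-\mathrm{Id}\|\lesssim\tau,\qquad\|H_\nu-\operatorname{diag}(z_\nu)\|\lesssim\tau$$
in the maximum row-sum norm. For $B$ large, $H$ is invertible, and hence so are $V$ and $\operatorname{diag}(\omega_r)$. Consequently
$$H^{-1}H_\nu=(V^T)^{-1}\operatorname{diag}(\xi_{r,\nu})V^T,\qquad\|H^{-1}H_\nu-\operatorname{diag}(z_\nu)\|\lesssim\tau.$$

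Column $r$ of $(V^T)^{-1}$ is a common eigenvector of these $d$ matrices. Let $z(r)$ index an entry of largest modulus in this column. Row $z(r)$ of the eigenvalue equations shows that $|\xi_r-z(r)|_\infty\lesssim\tau$.

To see that $r\mapsto z(r)$ is a bijection, put $\lambda=(1,K,\dots,K^{d-1})$. The numbers $\lambda\cdot z$, $z\in Z$, are separated by at least $1/(10K)$. For $B$ large, the Gershgorin discs of $\sum_\nu\lambda_\nu H^{-1}H_\nu$ are therefore disjoint, and each contains one eigenvalue. Thus every $z$ has an $r$ with $|\lambda\cdot\xi_r-\lambda\cdot z|\lesssim\tau$, and the separation forces $z(r)=z$.

Index the $\xi_r$ by $Z$ through this bijection. The gradients of the $q_z$ are $\lesssim1$ near $Z$, so $\|V-\mathrm{Id}\|\lesssim\tau$. By (3.4) with $Q=q_z$, we have $|V\omega-\omega^*|_\infty\lesssim\tau$. Hence $|\omega-\omega^*|_\infty\lesssim\tau$, and
$$|\omega_z/\omega_z^*-1|\lesssim\tau/0.9^k=(200/243)^k.$$

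The two points supplied by a unit have the form $\xi,-\bar\xi$, so they are matched with a pair $\pm c_j$. The identity $a'\sigma(u)=a'-a'\sigma(-u)$ interchanges these two weighted points. We may therefore assume that $\xi=\beta/(1+is)$ is the one matched with $c_j$. Then
$$s=-\frac{\operatorname{Im}\xi_1}{\operatorname{Re}\xi_1},\qquad\beta=(1+is)\xi,\qquad\frac{a'}{a_j}=(1+is)\,\frac{\omega_{c_j}}{\omega^*_{c_j}}\Big(\frac{c_{j,1}}{\xi_1}\Big)^k.$$
Since $k\tau=O((200/243)^k)$, all three errors in (3.3) are $\lesssim(200/243)^k$. A sufficiently large $B$ makes them at most $\tau_0$. □

### 3.4 Recovering the Rounding

Let $\Delta=2^{-A_3K}\le\tau_0$, where $A_3$ is an integer constant fixed in Section 3.5. With $e_1,e_2$ the first two coordinate vectors, put
$$c_j^1=c_j+\Delta e_1,\qquad c_j^0=c_j+\Delta e_2.$$
These points lie in $[0.9,1]^d$. For $z\in[0,1]^S$, define
$$f_z(x)=\sum_{j\in S}a_j\big[z_j\sigma(wc_j^1\cdot x)+(1-z_j)\sigma(wc_j^0\cdot x)\big].$$
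Our target is $f=f_y\in\mathcal N_{2l}(W)$. If $z$ is binary, then $f_z\in\mathcal N_l(W)$. Since $|\sigma'|\le1/4$, every $z$ satisfies
$$|f_z-\phi|\le w\Delta/4\quad\text{on }[0,1]^d.\tag{3.5}$$

We use $d+1$ *sections* of the cube. The first $d$ are the faces $x_\nu=0$, parametrized by the remaining coordinates. The last is the diagonal $u\mapsto(u/2,u/2,0,\dots,0)$. Restricting a unit to a section replaces $\beta$ by a vector $\bar\beta$. For a face, $\bar\beta$ is $\beta$ with coordinate $\nu$ deleted. For the diagonal, it is $(\beta_1+\beta_2)/2$. Restriction preserves admissibility.

*If $z$ is a rounding, then $f_z=f$ on every section.* Indeed, on the face $x_\nu=0$, the function $f_z$ depends on $z$ only through the sums $\sum_{j\in\Lambda\cap S}a_jz_j$ over lines parallel to axis $\nu$. On the diagonal it does not depend on $z$ at all. The next lemma is a converse.

**Lemma 3.5** *Given $A_3$, there are integer constants $A_4,A_5$ with the following property. If a candidate $g$ satisfies (3.3), and $|g-f|\le2^{-A_5K}$ on the grid $G_{A_4K}$ of every section, then the array has a rounding.*

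**Proof:** Let $\eta=2^{-EK}$, with the constant $E$ chosen below. Now $\lesssim$ hides a factor $2^{O(K)}$ whose constant may depend on $A_3$ but not on $E$. In the first three steps we fix a section, of dimension $d'$, and restrict $g$ and $f$ to it.

*Step 1: separating the poles.* Use the representation (3.3) of $g$. For both networks, the first coordinates of the points in (3.1) lie in five disjoint discs:

- for $n=\pm1$, the discs of radius $0.1$ about $\pm0.95$;
- for $n=\pm3$, the discs of radius $0.04$ about $\pm0.32$;
- for $|n|\ge5$, the disc of radius $1/4$ about zero.

For $n\in\{1,3\}$, let $L_{g,n}(Q)$ be the part of (3.1) with that value of $n$, evaluated on the function $\zeta_1^{-3}Q(\zeta)$. Define $L_{f,n}$ likewise.

Apply Lemma 2.2 to the function equal to $u^{-4}$ on the disc belonging to $n$ and to zero on the other four. The resulting polynomials $p_k$ are uniformly bounded on $|u|\le1/4$, so $\|p_k\|=O(5^k)$. Each network has positive output weights of sum at most two, and $\sum_n n^{-2}$ converges. Therefore
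$$\big|L_g\big(\zeta_1p_k(\zeta_1)Q\big)-L_{g,n}(Q)\big|\le C\theta_1^k\,1.01^{\deg Q}\|Q\|$$
for absolute constants $C$ and $\theta_1<1$, and the same holds for $f$. Take $k$ to be a large multiple of $K$, and then choose $A_4,A_5$ by Lemma 3.3. This ensures that
$$|L_{g,n}(Q)-L_{f,n}(Q)|\le\eta\|Q\|,\qquad n\in\{1,3\},\quad\deg Q\le12dK+3.\tag{3.6}$$

*Step 2: removing the biases.* We have $L_{g,n}(1)=\sum_ja'_j(n+is_j)^2/\bar\beta_{j,1}^3$, and so
$$\operatorname{Re}\big[L_{g,3}(1)-9L_{g,1}(1)\big]=8\sum_j\frac{a'_js_j^2}{\bar\beta_{j,1}^3}.$$
The corresponding expression for $f$ is zero. Since $a'_j\ge a_*/2$ and $\bar\beta_{j,1}\in[0.89,1.01]$, inequality (3.6) gives $|s_j|\lesssim\eta^{1/2}$.

Introduce the positive measures
$$\mu_g=\sum_ja'_j\delta_{\bar\beta_j},\qquad\mu_f=\sum_ja_j\big[y_j\delta_{\bar c_j^1}+(1-y_j)\delta_{\bar c_j^0}\big].$$
Use (3.6) with $n=1$ and $Q=\zeta_1^3R$, and replace each $s_j$ by zero. We obtain
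$$\Big|\int R\,d\mu_g-\int R\,d\mu_f\Big|\lesssim\eta^{1/2}\|R\|,\qquad\deg R\le12dK.\tag{3.7}$$

*Step 3: matching the atoms.* The measure $\mu_f$ is supported on $Y^{d'}$, where
$$Y=\Big\{0.9+\frac r{20K}+\frac{u\Delta}2:\ r\in\{0,\dots,2K-1\},\ u\in\{0,1,2\}\Big\}.$$
For a node $t\in Y$ with index $r$, inequality (2.1) gives
$$\prod_{t'\in Y\setminus\{t\}}|t-t'|\ge\Big(\frac\Delta2\Big)^2\prod_{r'\ne r}\Big(\frac{|r-r'|}{40K}\Big)^3\gtrsim1.$$
If $t$ is a node nearest to a real number $x$, then $|x-t'|\ge|t-t'|/2$ for every other node $t'$. Hence $\prod_{t'\in Y}|x-t'|\gtrsim\operatorname{dist}(x,Y)$.

Apply (3.7) to $R=\prod_{t\in Y}(\zeta_\nu-t)^2$. This polynomial is nonnegative, has norm $\lesssim1$, and vanishes on the support of $\mu_f$. It follows that every coordinate of every $\bar\beta_j$ is within $\lesssim\eta^{1/4}$ of $Y$.

Move each atom of $\mu_g$ to a nearest point of $Y^{d'}$, obtaining a measure $\tilde\mu_g$. The tensor Lagrange polynomials for $Y^{d'}$ have degree at most $6dK$ and norm $\lesssim1$. Using them in (3.7) shows that the masses of $\tilde\mu_g$ and $\mu_f$ at each point differ by $\lesssim\eta^{1/4}$.

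Choose $E$ so that, in every section, these distances and mass differences are less than $a_*\Delta/100$. Each atom of $\tilde\mu_g$ has mass at least $a_*/2$, so it belongs to the support of $\mu_f$.

*Step 4: decoding.* Every coordinate of $\beta_j$ is retained by some face. Step 3 and the bound $|\beta_j-c_j|_\infty\le\tau_0$ therefore give
$$|\beta_j-c_j-\Delta(u_{j,1}e_1+u_{j,2}e_2)|_\infty<\Delta/100$$
for some $u_{j,1},u_{j,2}\in\{0,1\}$. On the diagonal, the node nearest to $\bar\beta_j$ has $u=u_{j,1}+u_{j,2}$, whereas $\mu_f$ is supported on nodes with $u=1$. Thus $u_{j,1}+u_{j,2}=1$. With $z_j=u_{j,1}$, the vector $\beta_j$ is within $\Delta/100$ of $c_j^{z_j}$.

Let $\Lambda$ be a line parallel to axis $\nu$ that meets $S$, and consider the face $x_\nu=0$. The points $c_j^1$ with $j\in\Lambda\cap S$ have a common projection, which is shared by no other point $c_{j'}^0$ or $c_{j'}^1$. Comparing the masses there gives
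$$\Big|\sum_{j\in\Lambda\cap S}a'_jz_j-a_*T_\Lambda\Big|<\frac{a_*}{100}.$$
Replacing $a'_j$ by $a_j=a_*v_j$ changes the sum by at most $K\tau_0=a_*/100$. The integers $\sum_{j\in\Lambda\cap S}v_jz_j$ and $T_\Lambda$ thus differ by less than $1/50$, so they are equal. □

### 3.5 Proof of Theorem 3.1

Let $X_1$ be the grid of Lemma 3.4, and put $\eta_1=2^{-A_2K}$. Fix $A_3$ so that
$$\Delta\le\tau_0,\qquad3w\Delta|X_1|\le2^{-K}\eta_1.$$
Let $X_2\subset[0,1]^d$ be the union of the section grids of Lemma 3.5, and put $\eta_2=2^{-A_5K}$. Both sets have $O(K^d)$ rational points. There is a constant $C_2$ such that $\epsilon\le2^{-C_2K}$ implies
$$p:=6\epsilon|X_1|/\eta_1\le1/2,\qquad6\epsilon|X_2|\le\eta_2.$$
For such $\epsilon$, define
$$P_X=p\,\mathrm{Unif}(X_1)+(1-p)\,\mathrm{Unif}(X_2).$$

If the array has a rounding $z$, then $f_z=f$ on $X_2$. By (3.5),
$$I^*\le I(f_z)\le pw\Delta/2\le2^{-K}\epsilon.\tag{3.8}$$

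Conversely, suppose that a candidate has $I(g)\le3\epsilon$. Then $|g-f|\le\eta_1/2$ on $X_1$ and $|g-f|\le\eta_2$ on $X_2$. By (3.5), $|g-\phi|\le\eta_1$ on $X_1$. Lemmas 3.4 and 3.5 now show that the array has a rounding.

Suppose the learner in the theorem exists. Given a sufficiently large one-in-three formula with $M$ clauses, compute $l$ from Lemma 3.2 and set $K=\lfloor m(l)/C_2\rfloor$. If $C$ is large, then $K\ge C_0l^{1/d}$, so we can construct the array, $f$ and $P_X$. Take $c\le1/(2C_2)$. Then $2^{-K}\le\epsilon^c$, and every output permitted by the theorem is a candidate.

Run the learner for $2^{cl}$ steps, supplying labels by evaluating the explicit network $f$. Reject unless it returns a permitted network $g$. Otherwise compute $I(g)$ to within $\epsilon/3$, and accept if the result is at most $5\epsilon/2$.

If the formula is satisfiable, (3.8) shows that the instance meets the conditions in (i). With probability at least $2/3$ the learner returns $g$ with $I(g)\le2\epsilon$, and we accept. If the formula is unsatisfiable, every candidate has $I(g)>3\epsilon$, and we reject.

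The simulation has polynomial overhead, so its expected time is $2^{O(cl)}\operatorname{poly}(l)$. Truncation and repetition give a bounded-error algorithm with a worst-case bound of the same form. Since $l\le C_0M$, a sufficiently small $c$ contradicts rETH. □

## 4 Computing a Near-Optimal Network

The algorithms need no smoothness assumption on $f$. Fix a rational $\kappa\in(0,1]$, on which constants may now depend.

**Theorem 4.1** *Let $\epsilon=2^{-m}$ and $l\le1/\epsilon$. There are learners with the following guarantees for every measurable $f:[0,1]^d\to[0,1]$ and every $P_X$.*

*(a) In time $2^{O(m^{d+1})}$, return $g\in\mathcal N_l(W)$ with $I(g)\le I^*+\epsilon$.*

*(b) In time $(lm)^{O(l)}2^{O(m)}$, return $g\in\mathcal N_l(W)$ with $I(g)\le(1+\kappa)I^*+\epsilon$.*

*(c) If $l\ge C_3m^d$, for a suitable constant $C_3$, then in time $2^{O(m)}$ return $g\in\mathcal N_l((1+\kappa)W)$ with $I(g)\le I^*+\epsilon$.*

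**Proof:** Networks in $\mathcal N_l(2W)$ are bounded by $2lW$. They are $O(l)$-Lipschitz in the input and in the maximum norm of the parameters. Apply Hoeffding's inequality to a parameter grid of size $(O(l/\epsilon))^{l(d+2)}$. With $n=2^{O(m)}$ examples, each read to $O(m)$ bits, the empirical error is within $\epsilon/10$ of $I$ throughout $\mathcal N_l(2W)$ with probability at least $0.9$.

Since $\sigma$ is analytic in a strip, Chebyshev interpolation yields, in time polynomial in $m$, a rational polynomial $p$ of degree $O(m)$ with $\|p\|=2^{O(m)}$ and
$$|p(u)-\sigma(\gamma u)|\le\epsilon/(100lW)\qquad\text{for }|u|\le(d+1)W.$$
Call $\sum_ja_jp(b_j\cdot x+t_j)$ the *polynomial version* of a network. If the hidden parameters lie in $[-W,W]$ and $\sum|a_j|\le lW$, it is within $\epsilon/100$ of the network on the cube. All polynomial versions lie in a space spanned by $D=O(m^d)$ monomials. Also fix a rational grid in $[-W,W]$, of size $2^{O(m)}$, such that moving the parameters to the grid changes any member of $\mathcal N_l(W)$ by at most $\epsilon/100$.

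(a) For each unit with parameters on the grid, round the coefficients of its polynomial version to multiples of $\epsilon/(100lD)$. In a sum of at most $l$ such polynomials, each coefficient has $2^{O(m)}$ possible values. There are therefore $2^{O(mD)}$ possible sums. Build them by adding one unit at a time, storing one network for each sum reached. After $l$ rounds, return the network whose sum has least empirical error. Each stored network is within $\epsilon/50$ of its sum, so
$$I(g)\le I^*+2\epsilon/10+\epsilon/100+2\epsilon/50\le I^*+\epsilon.$$

(b) The empirical error of a polynomial with coefficient vector $v$ is $\|U(v,-1)\|_1$. Here each row of the $n\times(D+1)$ matrix $U$ lists the monomials and the label of one example, divided by $n$. Apply Lemma 2.3 with distortion at most $\sqrt{1+\kappa}$, leaving room to round the scale factors to rationals. It remains to minimize a function
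$$\Phi=\sum_{r=1}^{O(D\log D)}|R_r|$$
over the parameter box, where the $R_r$ are polynomials of degree $O(m)$ in $l(d+2)$ variables.

Use Lemma 2.4 to list the realizable sign vectors of the $R_r$. For each of them, $\Phi$ is a polynomial. A second application of the lemma therefore decides whether a given rational box contains a point with $\Phi\le t$. The cost is $(lm)^{O(l)}2^{O(m)}$. By bisection, find a feasible $t$ within $\epsilon/100$ of the minimum. Then bisect the box, always retaining a point with $\Phi\le t$, until its networks differ by at most $\epsilon/100$. The network at its center satisfies
$$I(g)\le(1+\kappa)(I^*+\epsilon/10+\epsilon/100)+\epsilon/10+4\epsilon/100\le(1+\kappa)I^*+\epsilon.$$

(c) Introduce a coefficient $a_{b,t}$ for every hidden parameter vector $(b,t)$ on the grid. By linear programming, minimize the empirical error of $\sum a_{b,t}\,p(b\cdot x+t)$ subject to $\sum|a_{b,t}|\le lW$. The feasible set contains the polynomial version of every grid network in $\mathcal N_l(W)$.

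Next fix the optimal polynomial, which imposes $D$ linear equations, and minimize $\sum|a_{b,t}|$. A basic optimal solution has at most $D$ nonzero coefficients. Split each of them equally among $\lceil|a_{b,t}|/((1+\kappa)W)\rceil$ identical logistic units. This uses at most
$$\frac l{1+\kappa}+D$$
units, which is at most $l$ when $l\ge(1+\kappa)D/\kappa$. The error is bounded as in (a), and both linear programs have size $2^{O(m)}$. □

**Theorem 4.2** *Consider the task of returning $g\in\mathcal N_l((1+\kappa)W)$ with $I(g)\le(1+\kappa)I^*+\epsilon$, for all $l\le1/\epsilon$. It can be solved in time*
$$\exp\!\big(O(\log^d(1/\epsilon)\,\log\log(1/\epsilon))\big).$$
*Under rETH it cannot be solved in time $\exp(c''\log^d(1/\epsilon))$, for some $c''>0$.*

**Proof:** For the upper bound, use Theorem 4.1(b) when $l<C_3m^d$ and Theorem 4.1(c) otherwise. For the lower bound, take $m(l)=\lceil Cl^{1/d}\rceil$ in Theorem 3.1. For large $l$ we have $m\le l\le2^m$, $m^d\le(2C)^dl$ and $1+\kappa\le\epsilon^{-c}$. □

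## 5 Conclusions

In every fixed dimension $d\ge2$, and under rETH, no learner that returns a network of the prescribed width and weight bound can match the polynomial running time of the local nearest neighbor rule of [17]. For the task of Theorem 4.2, with $m=\log_2(1/\epsilon)$, the cost depends on the width as follows:

- for $l=O(m/\log m)$, it is polynomial in $1/\epsilon$;
- for $m\le l\le(m/C)^d$, it is at most $2^{O(l\log m)}$ and, in the sense of Theorem 3.1, at least $2^{\Omega(l)}$; and
- for $C_3m^d\le l\le1/\epsilon$, it is again polynomial in $1/\epsilon$.

Some questions remain open. For the original requirement of [17], namely $g\in\mathcal N_l(W)$ with $I(g)\le I^*+\epsilon$, we have only placed the exponent between $d$ and $d+1$. Our hard targets are within $\epsilon^{1+c}$ of $\mathcal N_l(W)$ in mean error, so the lower bound does not cover targets that belong to this class exactly. The proof also uses a finitely supported distribution and the bound $2W$ on the learner's input weights.
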